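# JAYA Auto-Tuning of Control Gains on Smooth Strongly Convex Costs: Almost Sure Failure with Two Candidates and a Convergent Design with Four per Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the JAYA algorithm (JA), recently used with two candidates to auto-tune a fault-tolerant manipulator controller, finds optimal gains. The JA is studied with its standard greedy selection on a fixed, strongly convex cost with a Lipschitz gradient. First, for any number of gains, two candidates that do not start at the optimum are shown to converge exponentially to a non-optimal point with probability one. Subsequently, the single-gain case is settled for every population size. From non-optimal initial values that are not all equal, the JA converges to the optimum almost surely if there are at least four candidates and each draws its own random numbers. With fewer candidates, or with shared random numbers, it almost surely fails. Finally, a subsystem-based JA with four independently driven candidates per gain and a sufficiently large search box is proved to converge almost surely to the optimum for any number of gains. The number four cannot be lowered in this design.

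## I. INTRODUCTION

Subsystem-based controllers for robotic manipulators contain many gains, whose selection is often left to a population-based optimizer. The JAYA algorithm (JA) of Rao [2] is attractive for this task because its update has no coefficients to adjust. In their work [1], Heydari Shahna and Mattila used the JA to seek optimal values of the eight gains of a subsystem-based fault-tolerant control (SBFC), starting from only two candidates. However, the JA has no step size other than the spread of its own population. If the spread collapses too quickly, the gains settle before they reach the optimum. This raises the question of how many candidates such a tuner needs.

Studies of the JA have been mainly experimental. Syafruddin et al. [3] tested whether additional coefficients improve it, and Omran and Iacca [4] introduced a ring topology to make premature convergence less likely. On the theoretical side, Chakraborty [5] modeled how often the best and worst indices change and derived computational costs. We know of no result that determines when the JA converges to a minimizer.

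Such questions have been studied for other methods. Schmitt and Wanka [6] used a potential measuring the mobility of a swarm to prove that particle swarm optimization finds local optima in one dimension, and that a modified version does so in higher dimensions. Raß et al. [7] explained stagnation at non-optimal points under experimentally supported assumptions. Likewise, Huang and Zhang [8] derived non-convergence of probabilistic direct search from summable step sizes, and Zaharie [9] obtained critical parameters of differential evolution from the expected population variance. We take from these works the idea of following the spread. For the JA, the expected variance can grow while the population collapses, so we follow its logarithm or a fractional power.

For smooth strongly convex costs and non-optimal initial candidates, the present study makes the following contributions:

1. The two-candidate JA fails with probability one, for every such cost and any number of gains.
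2. For a single gain and a nonzero initial spread, the JA succeeds with probability one if it has at least four candidates with independent random numbers. In all other cases it fails with probability one.
3. A JA that keeps four such candidates for each gain, within a sufficiently large box, succeeds with probability one for any number of gains. Three candidates per gain do not suffice.

The unmodified JA with three or more candidates and two or more gains is not settled here.

Section II defines the tuners. Section III presents the convergence analysis, and Section IV verifies the one inequality that requires tabulated values.

## II. MODELING THE TUNER AND DEFINING THE PROBLEM

### A. Gains and Cost Function

Let $c\in\mathbb R^D$ collect the gains, so that $D=8$ for the SBFC, and let $f(c)$ be their cost. Throughout, $\|\cdot\|$ is the maximum norm, $\odot$ is the componentwise product, and $e_j$ is the $j$th unit vector.

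**Assumption (1):** The cost is strongly convex and has a Lipschitz gradient.

Let $c^*$ be the minimizer. The JA only compares costs, so we may shift and scale $f$ to obtain $f(c^*)=0$ and, for some $\mu\in(0,1]$,

$$
\begin{gathered}
\mu\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^\top(y-x)\le\|y-x\|^2,\\
\|\nabla f(y)-\nabla f(x)\|\le\|y-x\|.
\end{gathered}\tag{1}
$$

### B. JAYA Algorithm

The population consists of $N\ge2$ candidates $x_1,\dots,x_N\in\mathbb R^D$. Let $b$ and $w$ be the best and the worst, with ties broken by a fixed rule that selects two different indices. In each iteration, all candidates form the trials

$$
x_i'=x_i+r_{1i}\odot(b-x_i)-r_{2i}\odot(w-x_i),\tag{2}
$$

and $x_i'$ replaces $x_i$ if $f(x_i')\le f(x_i)$.

The draws $r_{1i},r_{2i}$ are independent, uniform on $[0,1]^D$, and renewed in each iteration. They are called *shared* if one pair serves all candidates, as in [2], [5], and *independent* if each candidate has its own pair. For $N=2$ the conventions coincide, because the best uses only $r_2$ and the worst uses only $r_1$.

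**Remark (1):** Eq. (2) is the update in [1], and it agrees with that in [2] for positive gains. In [1], candidates are scored online by the instantaneous tracking error, with a customized replacement rule. We study the standard greedy rule with a fixed, noise-free cost, and make no claim about that online implementation.

**Definition (1):** A run *converges prematurely* if all candidates converge exponentially fast to a common point different from $c^*$.

Let $s_j$ be the range of the population in coordinate $j$, and define

$$
\delta=\max_j s_j,\qquad g=\nabla f(b),\qquad \lambda=\delta^{-2}\max_j|g_j|s_j.\tag{3}
$$

The ratio $\lambda$ compares the effect of slope with that of curvature. A population with $\delta=0$ never moves, so we assume $\delta>0$. Constants below may depend on $\mu,N,D$, but not on the population. We will use three facts.

- **(F1)** A trial differs from its parent by at most $s_j$ in coordinate $j$. Indeed, the step is a convex combination of $0$, $b_j-x_{ij}$, $x_{ij}-w_j$, and $b_j-w_j$.
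- **(F2)** Changing all draws by at most $\iota\le1$ changes coordinate $j$ of a trial by at most $2\iota s_j$. By (1), its cost changes by at most $2\iota D(\lambda+2)\delta^2$. The draws lie within $\iota$ of any prescribed admissible values with probability at least $\iota^{2ND}$.
- **(F3)** Almost surely, distinct candidates never merge, and a candidate never lands on a given point at which it did not start. In each iteration, these events require an affine function of the draws, nonzero at the origin, to vanish.

### C. Subsystem-Based JAYA Algorithm

Following the cooperative decomposition of Potter and De Jong [10], we also consider a separate population $x_{1j},\dots,x_{Nj}$ for each gain. Let $f_{\max}$ be the largest cost of a vector assembled from the initial values. We fix a bounded box $I_1\times\dots\times I_D$ whose interior contains $\{f\le f_{\max}\}$.

> **Algorithm 1:** Subsystem-based JA
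>
> **Input:** $N$ initial values for each gain, not all equal. **Output:** gains $c$.
>
> 1. Assemble $c$ from one initial value of each gain.
> 2. Take the next index $j$ in cyclic order, and set $\varphi(x)=f(c+(x-c_j)e_j)$.
> 3. Apply one JA iteration with cost $\varphi$ to population $j$, rejecting trials outside $I_j$.
> 4. Set $c_j$ to the best member of this population, and return to step 2.

Suppose that $f$ is *separable*, meaning a sum of functions of one gain each. Then the box never rejects a trial that the JA would accept, and Algorithm 1 consists of $D$ unmodified single-gain JAs. In particular, it is the unmodified JA when $D=1$.

## III. CONVERGENCE ANALYSIS

### A. A Criterion for Premature Convergence

**Lemma (1):** For all $\Lambda>0$ and $\epsilon\in(0,1)$, there is $p>0$ with the following property. If $\lambda\le\Lambda$, then one iteration places all candidates within $\epsilon\delta$ of the current best with probability at least $p$.

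**Proof:** Put $h=\epsilon/2$, and consider the draws $r_1=1-h$ and $r_2=0$ in every coordinate. The trials are $b+h(x_i-b)$. By (1), their costs are at most

$$
f(x_i)-\mu h(1-h)\|x_i-b\|^2.
$$

Thus, each candidate farther than $\epsilon\delta$ from $b$ accepts its trial with a margin of at least $\mu h(1-h)\epsilon^2\delta^2$. The others remain within $\epsilon\delta$ of $b$ whether or not they accept. By (F2), the same conclusion holds for all sufficiently close draws. ∎

**Lemma (2):** Suppose there are $\epsilon,p,C>0$ and $\rho\in(0,1)$ such that every initial population with $\delta\le\epsilon\|b-c^*\|$ satisfies

$$
\mathbb P\big(\delta(t)\le C\rho^t\delta(0)\text{ for all }t\big)\ge p.\tag{4}
$$

Then the JA almost surely converges prematurely from every population not containing $c^*$.

**Proof:** We first bound the probability of premature convergence below, uniformly over all such populations.

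*Small spread.* Reduce $\epsilon$ so that $\epsilon<1$ and $\epsilon C<1-\rho$. Let $\delta\le\epsilon\|b-c^*\|$. On the event in (4), all candidates converge exponentially to one point by (F1). The initial best travels at most $C\delta(0)/(1-\rho)<\|b-c^*\|$, so the convergence is premature.

*Moderate spread.* Fix $M\ge1$, and let $\epsilon\|b-c^*\|<\delta\le M\|b-c^*\|$. Then $\lambda\le1/\epsilon$. Lemma (1), applied with $\epsilon/(4M)$, leads to the previous case with probability bounded below.

*Large spread.* Put $Q=\sqrt{f(b)/f(w)}>0$. By (1),

$$
\delta\le2\sqrt{f(w)/\mu}\le\frac{2\|b-c^*\|}{Q\sqrt\mu}.
$$

It therefore suffices to reach $Q>q$ for a fixed $q\le\sqrt\mu/4$. While $Q\le q$, we have $\|b-c^*\|\le\frac14\sqrt{f(w)}$ and $\|w-c^*\|\ge\sqrt{f(w)}$. This has two consequences.

First, if all draws $(r_1,r_2)$ lie within $\sqrt\mu/16$ of $(1,0)$, then every trial lies within $\frac12\sqrt{f(w)}$ of $c^*$. Hence, the worst cost falls by a factor of at least four with probability at least $p_1>0$, where $p_1$ does not depend on $q$.

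Second, some coordinate satisfies $|b_j-w_j|\ge\frac12\sqrt{f(w)}$. In that coordinate, each trial contains an independent uniform summand of length at least $\frac14\sqrt{f(w)}$. To improve on $b$, it must fall in an interval of length $2\sqrt{f(b)/\mu}$. Hence, the best cost decreases with probability at most $8NQ/\sqrt\mu$.

Run the JA until the best cost decreases or $Q>q$. Before that time, $Q$ is nondecreasing, and it spends at most $1/p_1$ iterations on average in each interval $(2^{-k-1}q,2^{-k}q]$. The run therefore stops almost surely. The probability that the best cost has decreased is at most $16Nq/(p_1\sqrt\mu)$, which is below $1/2$ for small $q$.

This proves the uniform lower bound. By (F3) and the Markov property, the conditional probability of premature convergence given the first $t$ iterations obeys the same bound for every $t$. By Lévy's zero-one law, it converges to the indicator of that event. Thus, the indicator equals one almost surely. ∎

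### B. Two Candidates and Any Number of Gains

**Theorem (1):** Let Assumption (1) hold, with $N=2$ and $D\ge1$. If neither initial candidate equals $c^*$, then the JA converges prematurely with probability one.

Write $d=b-w$, so that $s_j=|d_j|$. A superscript $+$ denotes the value after one iteration. We first show that the population contracts whenever slope or curvature dominates.

**Lemma (3):** There are $0<\eta<1<\Lambda$ and $\rho_0\in(0,1)$ such that $\lambda\notin[\eta,\Lambda]$ implies $\mathbb E\sqrt{s_j^+}\le\rho_0\sqrt{s_j}$ for every $j$.

**Proof:** The trials are $b+r\odot d$ and $w+r'\odot d$, with $r,r'$ independent. Let $B,W\subset[0,1]^D$ be the sets of draws for which they are accepted. Then

$$
s_j^+=s_j\big(1+r_j\mathbf 1_B(r)-r_j'\mathbf 1_W(r')\big).\tag{5}
$$

*Large $\lambda$.* The variable $\ell(r)=g^\top(r\odot d)/\delta^2$ has density at most $1/\lambda$. By (1), the cost increment of either candidate under the draw $r$ differs from $\delta^2\ell(r)$ by at most $\delta^2$. Thus, $B$ and $W$ each differ from $A=\{\ell\le1\}$ by a set of measure at most $2/\lambda$.

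Since $f(w)\ge f(b)$, we have $g^\top d\le\delta^2$. Hence, $\ell$ is symmetric about a mean of at most $1/2$, and $|A|\ge1/2$. Given $r\in A$, the variable $r_j$ has density at most $2$, and therefore variance at least $1/48$. Consequently, $T=r_j\mathbf 1_A(r)-r_j'\mathbf 1_A(r')$ satisfies

$$
\mathbb ET=0,\qquad\mathbb ET^2\ge2|A|^2/48\ge1/96.
$$

Using $\sqrt{1+T}\le1+T/2-T^2/12$ on $[-1,1]$, the expected square root of the factor in (5) is at most $1-1/1152+4\sqrt2/\lambda$. We choose $\Lambda$ so that this is below one at $\lambda=\Lambda$.

*Small $\lambda$.* Let $\lambda<\eta\le\mu/(4D)$, and choose $k$ with $s_k=\delta$. By (1), the best accepts only if $\mu r_k^2\le D\eta$. Moreover, $f(w)-f(b)\ge\frac34\mu\delta^2$. If all components of $r'$ exceed $1-\sqrt\mu/2$, then the trial of the worst costs at most $f(b)+\frac12\mu\delta^2$ and is accepted. The expected square root is therefore at most

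$$
1+\tfrac12\sqrt{D\eta/\mu}-\tfrac14(\sqrt\mu/2)^D,
$$

which is below one for small $\eta$. ∎

To handle the remaining range of $\lambda$, call gain $j$ *$K$-steep* if $|g_j|\ge K\delta$.

**Lemma (4):** There is $K_0>\Lambda$ such that, for every $K\ge1$, the following holds for some $p>0$. If $\lambda\in[\eta,\Lambda]$, then with probability at least $p$, the JA reaches within two iterations a population in which all initially $K_0$-steep gains, and at least one further gain, are $K$-steep.

**Proof:** Set

$$
h=\sqrt\eta/2,\qquad\kappa=\min\{\mu h/2,\eta/2\},\qquad K_0=2\Lambda/(\mu h).
$$

In this proof, $\delta,d,g$ refer to the initial population, and $J$ is its set of $K_0$-steep gains. For $j\in J$, we have $|d_j|\le\mu h\delta/2$. Thus, a coordinate $k$ with $|d_k|=\delta$ lies outside $J$.

We first arrange that some gain outside $J$ has a partial derivative of magnitude at least $\kappa\delta$ at the best candidate. If this is not already so, then $\lambda\ge\eta$ provides $j\in J$ with $|g_jd_j|\ge\eta\delta^2$. Define

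$$
z=b\pm(d_je_j+hd_ke_k),
$$

with the sign chosen so that $\pm g_jd_j<0$. This is a possible trial of the best for the plus sign, and of the worst for the minus sign. By (1),

$$
f(z)-f(b)\le(-\eta+\kappa h+h^2)\delta^2\le-\eta\delta^2/2.
$$

The displacement in coordinate $k$ changes $\partial_kf$ by at least $2\mu h\delta$, and that in coordinate $j$ changes it by at most $\mu h\delta/2$. Since $|g_k|<\kappa\delta$, we obtain $|\partial_kf(z)|\ge2\kappa\delta$. Prescribe the draws that give $z$, and zero draws for the other candidate. By (F2), the new best lies within $\kappa\delta$ of $z$ with probability bounded below.

In either case, the best has moved by at most $\delta$. At this point, $|\partial_lf|\ge\kappa\delta$ for all $l\in J$ and for one further index. If the current diameter is at most $\kappa\delta/K$, we are done.

Otherwise, since each range has at most doubled, the current value of $\lambda$ is at most $2(\Lambda+1)K^2/\kappa^2$. By Lemma (1), with probability bounded below, the next iteration places both candidates within $\kappa\delta/(4K)$ of the current best. All the required gains are then $K$-steep. ∎

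**Proof of Theorem (1):** A *phase* starts at a stopping time $t_0$ and ends as soon as $\lambda\in[\eta,\Lambda]$. By Lemma (3), the process $\rho_0^{-(t-t_0)}\sum_j\sqrt{s_j(t)}$, stopped at the end of the phase, is a nonnegative supermartingale. The maximal inequality shows that, with conditional probability at least $1/2$,

$$
\delta(t)\le4D^2\rho_0^{2(t-t_0)}\delta(t_0)\tag{6}
$$

throughout the phase, including its end.

On this event, the diameter and the displacement of the best are at most $C_1\delta(t_0)$, where $C_1=1+4D^2/(1-\rho_0^2)$. Choose $K=C_1(K_0+1)$. A gain that is $K$-steep at $t_0$ then remains $K_0$-steep throughout the phase.

Start a phase at time zero. Whenever a phase ends, apply Lemma (4) and start another. Each success increases the number of $K$-steep gains at the start of a phase. Once all gains are $K$-steep, a phase obeying (6) has $\lambda\ge K_0>\Lambda$ and never ends.

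Therefore, with probability at least $2^{-D-1}p^D$, the whole run consists of at most $D+1$ phases obeying (6). Consecutive phases are separated by at most two iterations, each of which at most doubles $\delta$. This gives (4) with $\rho=\rho_0^2$, and Lemma (2) completes the proof. ∎

### C. A Single Gain on a Slope

Let $D=1$. Where the cost is strictly decreasing, $b$ and $w$ are the largest and smallest candidates, and every trial is accepted. We call the recursion (2) with these rules the *free process*. The increasing case is its mirror image.

Normalize $w=-1/2$ and $b=1/2$, and subtract the common mean step $1/2$. The worst and the best move to $-a$ and $a'$, where $a,a'$ are independent and uniform on $[0,1]$. A candidate at $m$ moves to

$$
\xi=m+Z\in[-1,1],\qquad Z=(\tfrac12-m)U+(\tfrac12+m)U',\tag{7}
$$

where $U,U'$ are independent and uniform on $[-1/2,1/2]$.

As a Lyapunov function, we take

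$$
V=\max_S\,2\sum_{i\in S}(x_i-\bar x_S)^2,\tag{8}
$$

where $S$ ranges over sets of $\min\{N,4\}$ candidates and $\bar x_S$ is their mean. Moving an extreme member outward increases the sum, so a maximizing set can be chosen to contain $b$ and $w$. It follows that

$$
\delta^2\le V\le2\delta^2,\qquad (a+a')^2/2\le V^+/V\le8.\tag{9}
$$

The two extreme candidates will be averaged out through the even function

$$
F_\beta(r)=\mathbb E\ln\big[(a+a')^2+(r+\beta(a-a'))^2\big].
$$

Put $\alpha=1+\mathrm i\beta$, $\zeta=\mathrm ir+a\alpha+a'\bar\alpha$, and $\chi(\zeta)=\zeta^2\ln\zeta$. The integrand is $2\operatorname{Re}\ln\zeta$, and $\partial_a\partial_{a'}\chi(\zeta)=|\alpha|^2(2\ln\zeta+3)$. Hence,

$$
F_\beta(r)=-3+\frac{\operatorname{Re}[\chi(2+\mathrm ir)-\chi(\alpha+\mathrm ir)-\chi(\bar\alpha+\mathrm ir)+\chi(\mathrm ir)]}{1+\beta^2}.\tag{10}
$$

In particular, $F_\beta'(0)=0$ and, for $r\ne0$,

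$$
F_\beta''(r)=\frac1{1+\beta^2}\ln\frac{(1+\beta^2+r^2)^2-4\beta^2r^2}{r^2(4+r^2)}.\tag{11}
$$

**Lemma (5):** For $0\le r\le2$,

$$
F_{1/\sqrt2}(r)\ge\ln(1+r^2)-\tfrac3{20}\max\{1-r,0\}^2.
$$

The proof is given in Section IV.

**Lemma (6):** For every population of the free process, the drift $\mathcal D=\mathbb E\ln(V^+/V)$ satisfies:

- (a) $\mathcal D=4\ln2-3<0$ if $N=2$ or the draws are shared;
- (b) $\mathcal D\le-5\cdot10^{-4}$ if $N=3$ and the draws are independent;
- (c) $\mathcal D\ge8\cdot10^{-5}$ if $N\ge4$ and the draws are independent.

**Proof of (a):** All differences between candidates are multiplied by $1-r_1+r_2=a+a'$, and $\mathbb E\ln(a+a')=2\ln2-3/2$.

**Proof of (b):** For the middle candidate, put $u=\frac12+m$, $v=\frac12-m$, and $\sigma=uv\in[0,1/4]$. By continuity, we may assume $\sigma>0$. We have

$$
V=\tfrac43(1-\sigma),\qquad V^+=(a+a')^2+\tfrac13(2\xi+a-a')^2.
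$$

Thus, $\mathcal D=\mathbb EG(\xi)-\ln(1-\sigma)$, where $G(z)=F_{1/\sqrt3}(2z/\sqrt3)-\ln\frac43$. By (10) and (11), for $0<|z|\le1$,

$$
G(0)=\tfrac32\ln3+\frac{\pi}{2\sqrt3}-3,\qquad G''(z)=\ln\frac{1+z^2+z^4}{z^2(3+z^2)}\le z^2-\ln(3z^2).
$$

The inequality uses $1+y+y^2\le(1+y/3)e^y$ on $[0,1]$. Integrating twice, we obtain

$$
G(z)\le G(0)+z^2\big(\tfrac32-\tfrac12\ln3-\ln|z|\big)+\tfrac1{12}z^4.\tag{12}
$$

The variable $\xi$ is the difference of independent uniforms on $[0,u]$ and $[0,v]$. Hence, every even $C^2$ function $\psi$ with $\psi(0)=0$ satisfies

$$
\mathbb E\psi''(\xi)=\frac{\psi(u)+\psi(v)-\psi(u-v)}{\sigma}.
$$

Taking $\psi=z^4$, $z^6$, and $z^4\ln|z|$ gives

$$
\mathbb E\xi^2=\tfrac13-\tfrac76\sigma,\qquad\mathbb E\xi^4=\tfrac15-\tfrac{13}{10}\sigma+\tfrac{31}{15}\sigma^2,
$$

$$
-\mathbb E[\xi^2\ln|\xi|]=\tfrac7{12}\mathbb E\xi^2+\frac{-u^4\ln u-v^4\ln v+(u-v)^4\ln|u-v|}{12\sigma}.
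$$

From $-\ln u\le(1-u^2)/(2u)$ and its counterpart for $v$,

$$
-u^4\ln u-v^4\ln v\le\sigma(1-\tfrac52\sigma).
$$

The power series of $(1-y)^2\ln(1-y)$ is $-y+\frac32y^2-\frac13y^3$ followed by negative terms. Since $(u-v)^2=1-4\sigma$,

$$
(u-v)^4\ln|u-v|\le\sigma(-2+12\sigma-\tfrac{32}3\sigma^2).
$$

Inserting these bounds into (12), and using $-\ln(1-\sigma)\le\sigma+\frac23\sigma^2$, we reach

$$
\mathcal D\le\Big(\tfrac43\ln3+\frac\pi{2\sqrt3}-\tfrac{427}{180}\Big)+\Big(\tfrac7{12}\ln3-\tfrac{269}{360}\Big)\sigma-\tfrac1{20}\sigma^2.
$$

The first bracket equals $-0.000506\ldots$, and the second equals $-0.106\ldots$. This proves (b).

**Proof of (c):** Follow a maximizing set in (8) that contains $b$ and $w$. Its other members start at $m=(m_1,m_2)$ and move to $\xi=m+Z$, as in (7). Define

$$
\begin{gathered}
R(z)=(z_1-z_2)^2+\tfrac12(z_1+z_2)^2,\\
\theta=|m_1-m_2|,\qquad X=\theta^2,\qquad Y=(m_1+m_2)^2\le(1-\theta)^2.
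\end{gathered}
$$

With $P=(a+a')^2+\frac12(a-a')^2$, we have

$$
V=1+R(m)=1+X+Y/2,\qquad V^+\ge P+R(\xi)+(\xi_1+\xi_2)(a-a').
$$

Averaging the logarithm of the last expression over the exchange of $a$ and $a'$ gives

$$
\tfrac12\ln\big[(P+R(\xi))^2-(\xi_1+\xi_2)^2(a-a')^2\big].
$$

Since $(\xi_1+\xi_2)^2\le2R(\xi)$, its expectation given $\xi$ is at least $F_{1/\sqrt2}(\sqrt{R(\xi)})$. Moreover, $(\xi_1-\xi_2)^2\le R(\xi)\le4$. Lemma (5) yields

$$
\mathcal D\ge\mathbb E\ln\frac{1+R(\xi)}V-\frac3{20}\mathbb E(1-|\xi_1-\xi_2|)^2.\tag{13}
$$

*First term of (13).* Let $R(\cdot,\cdot)$ be the bilinear form of $R$, and put

$$
\omega=R(Z)/V-2R(m,Z)^2/V^2.
$$

The Cauchy–Schwarz inequality and $R(m)\le1$ give $0\le\omega\le R(Z)/V$. Consequently,

$$
(1+R(m+Z))(1+R(m-Z))=V^2(1+2\omega)+R(Z)^2\ge V^2(1+\omega)^2.
$$

As $Z$ is symmetric, the first term of (13) is at least $\mathbb E\ln(1+\omega)$.

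The variable $\omega$ is a sum of squares of linear forms in independent centered uniforms. Each form $L$ satisfies $\mathbb EL^4\le3(\mathbb EL^2)^2$, so Minkowski's inequality gives $\mathbb E\omega^2\le3(\mathbb E\omega)^2$. The function $\ln(1+y)/y$ is convex and decreasing. Jensen's inequality under the law weighted by $\omega$ then gives

$$
\mathbb E\ln(1+\omega)\ge\tfrac13\ln(1+3\mathbb E\omega).\tag{14}
$$

From $\mathbb EZ_k^2=(1+4m_k^2)/24$, we calculate

$$
\mathbb E\omega=\frac{(1+X+Y)(6-2X+Y)-16XY}{48V^2}\ge\frac1{8(1+2X)}.\tag{15}
$$

To verify this inequality, clear denominators. It becomes

$$
4X(1-X^2)\ge Y\big[34X^2+9X-1+Y(\tfrac12-2X)\big].
$$

The bracket is at most $44X^2+3X$. Indeed, the difference is affine in $Y\in[0,1]$, with the positive end values $10X^2-6X+1$ and $10X^2-4X+\frac12$. Using $Y\le(1-\theta)^2$, the left side minus the right side is at least

$$
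X(1-\theta)\big[1+\theta(4\theta-1)(12\theta-7)\big].
$$

The product $(4\theta-1)(12\theta-7)$ is at least $-4/3$, and it is negative only when $\theta<7/12$. The last bracket is thus at least $2/9$, proving (15).

By (14), (15), and concavity of the logarithm, the first term of (13) is at least

$$
\frac{\ln(11/8)}{3(1+2X)}>\frac{0.10615}{1+2X}.\tag{16}
$$

*Second term of (13).* Put $\Delta=\xi_1-\xi_2$. Its variance is

$$
\nu=\frac{1+X+Y}{12}\le\frac{1-\theta+\theta^2}6,
$$

and $\mathbb E(1-|\Delta|)^2=1-2\mathbb E|\Delta|+X+\nu$.

If $\theta\ge1/2$, then $\mathbb E|\Delta|\ge\theta$ and $\nu\le1/6$ give

$$
(1+2X)\,\mathbb E(1-|\Delta|)^2\le\big[(1-\theta)^2+\tfrac13\theta^2\big]+2\theta^2(1-\theta)^2+\tfrac16\le\tfrac13+\tfrac18+\tfrac16=\tfrac58.
$$

If $\theta\le1/2$, then $\nu\le(1-X)/6$. Exchanging $U$ and $U'$ in (7) preserves the law of $Z$, and the average of the two versions is $(U+U')/2$. By convexity, $\mathbb E|\Delta|\ge\mathbb E|\theta+Z_0|$, where $Z_0$ is half the sum of four independent uniforms on $[-1/2,1/2]$.

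This variable has $\mathbb E|Z_0|=7/30$ and density $\frac43-8z^2+8|z|^3$ for $|z|\le1/2$. The second derivative of $\theta\mapsto\mathbb E|\theta+Z_0|$ is twice that density. Hence,

$$
\mathbb E|\Delta|\ge\tfrac7{30}+\tfrac43\theta^2-\tfrac43\theta^4+\tfrac45\theta^5\ge\tfrac7{30}+X,
$$

and

$$
(1+2X)\,\mathbb E(1-|\Delta|)^2\le(1+2X)(\tfrac7{10}-\tfrac76X)<0.706.
$$

In both cases, (13) and (16) give

$$
\mathcal D\ge\frac{0.10615-0.15\cdot0.706}{1+2X}\ge8\cdot10^{-5}.\qquad∎
$$

### D. The Four-Candidate Threshold

**Theorem (2):** Consider Algorithm 1 under Assumption (1), with any $D\ge1$ and the box of Section II-C.

- (a) If $N\ge4$ and the draws are independent, then $c\to c^*$ almost surely.
- (b) If $N\le3$ or the draws are shared, and $f$ is separable, then each population $j$ that does not initially contain $c_j^*$ converges prematurely almost surely.

**Proof of (a):** The cost $f(c)$ is nonincreasing, because $c_j$ belongs to population $j$. We proceed in three steps.

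*Step 1: slope and spread cannot both persist.* Consider an update with $|\partial_jf(c)|\ge\epsilon$ and $s_j\ge\epsilon$. Let $y$ minimize $\varphi$, let $b$ be the best member for $\varphi$, and put $h=\epsilon\sqrt{\mu/2}$. By (1), $\varphi(c_j)-\varphi(y)\ge2h^2$. If $|b-y|\le h$, the update lowers $f(c)$ by at least $h^2$.

Suppose that $|b-y|>h$. If all members lie on one side of $y$, the trial of $b$ moves toward $y$ by a uniform fraction of $s_j\ge h$. Otherwise, some member lies beyond $y$, and its trials with $r_2=0$ cover the segment from that member to $b$.

Since the box is bounded, in both cases there is a probability bounded below that some trial lies between $b$ and $y$, at a distance in $[h/2,h]$ from $b$. By (1), this trial costs at most $\varphi(b)-\mu h^2/4$. It therefore lies in the box and is accepted.

As $f\ge0$, the conditional Borel–Cantelli lemma shows that only finitely many such updates occur for each $\epsilon$. Thus, almost surely, along the updates of each gain,

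$$
\min\{|\partial_jf(c)|,s_j\}\to0.\tag{17}
$$

*Step 2: the gains converge.* An update moves $c$ by at most $2s_j$. Because it does not increase the cost, it also moves $c$ by at most $|\partial_jf(c)|/\mu$. By (17), the steps tend to zero.

Let $\bar c$ be an accumulation point, and put $\bar g=\nabla f(\bar c)$. Choose a ball around $\bar c$ in which $\partial_jf/\bar g_j\ge1/2$ whenever $\bar g_j\ne0$. Each update changes one coordinate, so an update within this ball satisfies

$$
|\bar g^\top(c^+-c)|\le2\big(f(c)-f(c^+)\big).
$$

As long as $c(t_0),\dots,c(t)$ remain in the ball, (1) gives

$$
\mu\|c(t)-\bar c\|^2\le3\big(f(c(t_0))-f(\bar c)\big)+|\bar g^\top(c(t_0)-\bar c)|.
$$

The right side is arbitrarily small for suitable large $t_0$. Since the steps tend to zero, the sequence cannot then leave the ball, and $c(t)\to\bar c$.

*Step 3: the limit is optimal.* Suppose that $\bar g_j\ne0$. Then $s_j\to0$ by (17). From some update onward, all members and trials of population $j$ lie in a small interval around $\bar c_j$, contained in $I_j$, on which every $\varphi$ is strictly monotone in the same direction. The population then follows the free process.

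Now start the free process, in either direction, at any fixed update and with the same draws. Its initial spread is positive by (F3). The increments of $\ln V$ have uniformly bounded conditional second moments by (9), and conditional means at least $8\cdot10^{-5}$ by Lemma (6). The strong law for martingales gives $V\to\infty$ almost surely, which is incompatible with $s_j\to0$.

A countable union over gains, directions, and starting updates shows that $\bar g=0$ almost surely. Hence, $\bar c=c^*$.

**Proof of (b):** By separability, it suffices to consider the unmodified JA with $D=1$. For the free process, (9) bounds $\mathbb E\exp(\frac14|\ln(V^+/V)|)$ uniformly, and Lemma (6) gives $\mathcal D\le-5\cdot10^{-4}$. A second-order expansion in $\gamma$ therefore provides $\gamma>0$ and $\rho\in(0,1)$ such that

$$
\mathbb E(V^+/V)^\gamma\le\rho^{2\gamma}
$$

for all populations. The maximal inequality for the supermartingale $\rho^{-2\gamma t}V(t)^\gamma$ yields (4) for the free process, with $p=1/2$.

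If $\delta(0)\le\epsilon|b-c^*|$ with $\epsilon$ small, then on this event all candidates and trials stay on one side of $c^*$, by (F1). The JA thus coincides with the free process, and Lemma (2) applies. ∎

**Corollary (1):** Let Assumption (1) hold with $D=1$. Suppose that the initial candidates are not all equal and that none equals $c^*$. The best candidate of the unmodified JA converges to $c^*$ with probability one if $N\ge4$ and the draws are independent, and with probability zero otherwise.

**Proof:** This is Theorem (2) for $D=1$. ∎

Tuning costs need not be globally convex, but the negative results persist locally.

**Corollary (2):** Let $f$ be measurable and $C^2$ near a local minimizer $\bar c$ with positive definite Hessian. Suppose that $N=2$, or that $D=1$ with $N=3$ or shared draws. If no initial candidate equals $\bar c$, then the population of the JA converges to $\bar c$ with probability zero.

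**Proof:** Cutting off the second-order Taylor remainder outside a small ball gives a cost that satisfies Assumption (1) and agrees with $f$ near $\bar c$. A run converging to $\bar c$ eventually keeps all candidates and trials in that neighborhood, and then coincides with a run for the new cost. By (F3) and Theorems (1) and (2), this has probability zero for each starting iteration. ∎

**Remark (2):** In case (a) of Lemma (6), the reach of the tuner has an explicit tail. The total travel $L$ of the best in the free process, in units of the initial spread, satisfies $L\overset{d}{=}B+AL$, with $A=1-r_1+r_2$ and $B=r_2$. Goldie's theorem [11, Theorem 4.1] states that, for bounded positive $A,B$ with $\mathbb EA=1$ and non-lattice $\ln A$, we have $y\,\mathbb P(L>y)\to\mathbb EB/\mathbb E[A\ln A]$. Here $\mathbb E[A\ln A]=\frac43\ln2-\frac56$, so

$$
\mathbb P(L>y)\sim\frac{3}{(8\ln2-5)\,y}\approx\frac{5.50}{y}\qquad(y\to\infty).
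$$

With shared draws, this law is the same for every population size.

## IV. NUMERICAL VALIDITY

No simulation enters the results. It remains to prove Lemma (5), which uses seven values of the elementary expression (10).

**Proof of Lemma (5):** Write $F=F_{1/\sqrt2}$ and

$$
H(r)=F(r)-\ln(1+r^2)+\tfrac3{20}\max\{1-r,0\}^2.
$$

By (10) and (11), $F(0)=-0.12620\ldots$ and

$$
F''(r)=\tfrac23\ln\frac{r^4+r^2+9/4}{r^2(r^2+4)}\ge\tfrac43\ln\frac3{4r}.
$$

Integrating twice gives $F(r)\ge F(0)+r^2\big(1+\frac23\ln\frac3{4r}\big)$. For $r\le0.2$, it follows that

$$
H(r)\ge0.0237-0.3r+1.03r^2>0,
$$

where the quadratic has a negative discriminant.

On an interval of length $l$ where $H''\le M$ with $M\ge0$, the function $H$ is at least its smaller end value minus $Ml^2/8$. Let $k(r)=2(1-r^2)/(1+r^2)^2$ be the second derivative of $\ln(1+r^2)$.

Both $F''$ and $k$ decrease on $(0,1]$. Hence, $H''\le0.3+F''(u)-k(v)$ on any $[u,v]\subset(0,1]$. On $[1,2]$, we have $F''\le\frac23\ln0.85$ and $k\ge-1/4$, so $H''\le0.15$. In each row of Table I, both end values exceed $Ml^2/8$. Therefore, $H>0$ on $[0,2]$. ∎

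**TABLE I.** Verification of Lemma (5). End values are rounded down, and the last two columns are rounded up.

| Interval | $H$ at left end | $H$ at right end | $M$ | $Ml^2/8$ |
|---|---|---|---|---|
| $[0.2,0.4]$ | 0.0058 | 0.0067 | 0.82 | 0.0041 |
| $[0.4,0.6]$ | 0.0067 | 0.0056 | 0.48 | 0.0024 |
| $[0.6,0.8]$ | 0.0056 | 0.0038 | 0.41 | 0.0021 |
| $[0.8,1]$ | 0.0038 | 0.0060 | 0.38 | 0.0019 |
| $[1,1.5]$ | 0.0060 | 0.0113 | 0.15 | 0.0047 |
| $[1.5,2]$ | 0.0113 | 0.0102 | 0.15 | 0.0047 |

## V. CONCLUSIONS

This study showed that the population size and the handling of the random numbers can decide whether the JA finds the optimum of a smooth strongly convex cost. Two non-optimal candidates almost surely settle, exponentially fast, on non-optimal gains. Rapid settling is therefore no evidence of optimality, although the final gains may still be adequate in practice. For a single gain, four candidates with independent draws are the exact minimum, and no population size compensates for shared draws. Keeping four such candidates per gain, within a sufficiently large box, restores almost sure convergence for any number of gains. The convergence rate of this design remains open, as does the behavior of the unmodified JA when $N\ge3$ and $D\ge2$.
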